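# A Short Proof of the Complexity of Finding Similar/Diverse Solutions in Answer Set Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eiter, Erdem, Erdoğan and Fink classified six problems about similar solutions of an answer set program, and their six counterparts about diverse solutions, as complete for NP, $\mathrm{FP}^{\mathrm{NP}}$ or FNP//log. They assume that polynomially many solutions are requested, that distances have polynomially many bits, and that comparing a distance with a threshold is in NP. Their lower bounds for the search problems depend on completeness theorems for the Traveling Salesman Problem and for minimal models. We prove the whole classification, under the same assumptions, from the Cook–Levin theorem alone. Following Krentel, we view a search problem as the task of finding a certified output with the highest score. This view gives all upper bounds for the search problems, and one program construction gives all their lower bounds.

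**Keywords:** answer set programming, similar/diverse solutions, computational complexity

## 1 Introduction

A problem encoded in Answer Set Programming (ASP) often has far more solutions than anyone can inspect. A customer who configures a product may want to see a few very different options. An agent whose plan has failed may want another plan close to it. Eiter et al. (2013) formalized such requests as six pairs of computational problems. Their main theoretical result, stated as Theorems 1–6 and Table 1 of their paper, determines the complexity of all twelve.

Their argument for the decision problems is short. The search problems take more work: five membership arguments, and three reductions from the Traveling Salesman Problem (TSP) and from computing a model that is minimal on a given set of variables ($X$-MinModel). The completeness of these two problems is imported from Krentel (1988) (see also Papadimitriou 1994) and Chen and Toda (1995).

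We show that neither intermediate problem is needed. Our contributions are as follows.

- We derive all upper bounds for the search problems from one description of $\mathrm{FP}^{\mathrm{NP}}$ and FNP//log in terms of scores (Lemma 1). The idea is Krentel's, and we prove the description in full.
- We derive all their lower bounds from one program, whose answer sets carry a score and an output. A single optimal answer set has the highest score. A maximal set of answer sets with distinct scores contains every score, and so contains the highest.
- We thereby avoid two repairable errors in the original reductions (Section 5).

Sections 2 and 3 give the definitions, and Section 4 states the assumptions and results. Earlier work is discussed in Section 5. Complete proofs are in Appendix A.

## 2 Answer Set Programming

**Programs.** A *(normal nested) program* is a finite set of rules $H\leftarrow G$. The head $H$ is an atom or $\bot$. The body $G$ is built from atoms, $\top$ and $\bot$ by conjunction, disjunction and $\mathit{not}$. A rule with head $\bot$ is a *constraint* and is written $\leftarrow G$.

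**Answer Sets.** The *reduct* of a program by a set $s$ of atoms replaces each outermost subformula $\mathit{not}\ G$ by its truth value in $s$. The set $s$ is an *answer set* if it is a minimal model of this reduct (Lifschitz et al. 1999). The reduced bodies are monotone. Hence $s$ is an answer set iff it violates no constraint and is the least set closed under the remaining reduced rules. This can be tested in polynomial time.

**Representing a Formula in ASP.** Let $\phi$ be a CNF over a set $U$ of variables. Treat each negative literal $\bar u$ as a new atom. The standard program $\mathcal P_\phi$ consists of

$$u\leftarrow \mathit{not}\ \bar u,\qquad \bar u\leftarrow \mathit{not}\ u,\qquad \leftarrow \mathit{not}\ l_1,\dots,\mathit{not}\ l_r$$

for all $u\in U$ and all clauses $l_1\vee\dots\vee l_r$ of $\phi$.

After reduction by $s$, the first two kinds of rules derive exactly the literals whose complements are not in $s$. These literals form $s$ iff $s$ consists of one literal for each variable. The constraints say that $s$ meets every clause. So the answer sets of $\mathcal P_\phi$ are the models of $\phi$, written as sets of literals.

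The only external result we use is the following (Cook 1971; Levin 1973).

**Cook–Levin theorem.** *Let $L\in\mathrm{NP}$ be a set of pairs of strings. Given $x$, and $m$ in unary, one can construct in polynomial time a CNF $\phi$ with $m$ distinguished variables such that an assignment $w\in\{0,1\}^m$ to these variables extends to a model of $\phi$ iff $(x,w)\in L$. In particular, SAT is NP-complete.*

## 3 Computational Problems

Every instance contains a program $\mathcal P$ and a *distance measure* $\Delta$, which assigns a nonnegative integer to each set of solutions. Like Eiter et al., we identify solutions with the answer sets of $\mathcal P$. The upper bounds also hold if solutions are extracted from answer sets in polynomial time: one guesses answer sets and compares the extracted solutions.

In the following list, $n$ and $k$ are nonnegative integers and all sets are sets of solutions.

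1. **$n$ $k$-similar (resp. $k$-diverse) solutions.** Given $n$ and $k$, is there an $S$ with $|S|=n$ and $\Delta(S)\le k$ (resp. $\ge k$)?
2. **$k$-close (resp. $k$-distant) solution.** Given $S$ and $k$, is there a solution $s\notin S$ with $\Delta(S\cup\{s\})\le k$ (resp. $\ge k$)?
3. **Maximal $n$ $k$-similar (resp. $k$-diverse) solutions.** Given $n$ and $k$, find a set that is $\subseteq$-maximal among the sets $S$ with $|S|\le n$ and $\Delta(S)\le k$ (resp. $\ge k$).
4. **$n$ most similar (resp. most diverse) solutions.** Given $n$, find an $S$ with $|S|=n$ that minimizes (resp. maximizes) $\Delta(S)$.
5. **Closest (resp. most distant) solution.** Given $S$, find a solution $s\notin S$ that minimizes (resp. maximizes) $\Delta(S\cup\{s\})$.
6. **$k$-close (resp. $k$-distant) set.** Given $S$ and $k$, is there an $S'\ne S$ with $|\Delta(S)-\Delta(S')|\le k$ (resp. $\ge k$)?

Every statement about Problem $i$ below covers both of its versions.

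## 4 Complexity Results

We work under the assumptions of Eiter et al. Numbers are written in binary. The *size* $\|S\|$ of a set of solutions is the length of its encoding. The polynomials in the following conditions are fixed, and only instances that satisfy the conditions are considered.

- The number $n$, and the cardinality of $S'$ in Problem 6, are polynomially bounded in the length of the instance.
- $\Delta$ is given by a nondeterministic polynomial-time machine that decides $\Delta(S)\le d$ (resp. $\Delta(S)\ge d$) on input $S,d$. For Problem 6 both machines are given, as in the original proof.
- The number of bits of $\Delta(S)$ is polynomially bounded in $\|S\|$.

A measure is *normal* if it vanishes on sets with at most one element. We call it *small* if the value $\Delta(S)$ itself is polynomially bounded in $\|S\|$.

**Table 1.** Completeness results under the assumptions above.

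| # | Problem | Complete for | Eiter et al. | Here |
|---|---|---|---|---|
| 1 | $n$ $k$-similar solutions | NP | Thm. 1 | Thm. 1 |
| 2 | $k$-close solution | NP | Thm. 2 | Thm. 1 |
| 3 | maximal $n$ $k$-similar solutions | FNP//log | Thm. 3 | Thm. 2 |
| 4 | $n$ most similar solutions | $\mathrm{FP}^{\mathrm{NP}}$ (small $\Delta$: FNP//log) | Thm. 4 | Thm. 3 |
| 5 | closest solution | $\mathrm{FP}^{\mathrm{NP}}$ (small $\Delta$: FNP//log) | Thm. 5 | Thm. 3 |
| 6 | $k$-close set | NP | Thm. 6 | Thm. 1 |

**Theorem 1.** *Problems 1, 2 and 6 are NP-complete. They are NP-hard for every normal measure, including the constant measure $0$.*

Here we keep the argument of Eiter et al. and give it once for all three problems.

A *search problem* specifies the correct outputs for each instance $x$. If the object sought does not exist, the only correct output is the word $\mathsf{none}$. A problem $F$ *reduces* to a problem $G$ if there are polynomial-time functions $f,g$ such that $g(x,z)$ is correct for the instance $x$ of $F$ whenever $z$ is correct for the instance $f(x)$ of $G$.

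A search problem is in $\mathrm{FP}^{\mathrm{NP}}$ if a deterministic polynomial-time machine with a SAT oracle computes a correct output.

In FNP//log (Chen and Toda 1995), a nondeterministic machine is told the optimal value of an NP optimization problem on $x$, and this value has logarithmically many bits. Precisely, there must be

- a polynomially bounded function $h$ with nonnegative integer values, such that the condition $h(x)\ge j$ is in NP, and
- a nondeterministic polynomial-time transducer $T$ such that, on input $(x,h(x))$, every accepting run gives a correct output for $x$, and an accepting run exists unless $\mathsf{none}$ is correct.

This covers minimization too, since a minimum can be subtracted from its polynomial bound.

We treat both classes with one notion.

**Definition.** A *ranking* for a search problem assigns to each instance $x$ a nonempty set $R(x)$ of pairs $(v,y)$, where the *score* $v$ is a nonnegative integer, such that:

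- (R1) the pairs have length polynomial in $|x|$, and the condition $(v,y)\in R(x)$ is in NP;
- (R2) whenever $(v,y)$ has the highest score in $R(x)$, the string $y$ is a correct output for $x$.

The ranking is *small* if its scores are polynomially bounded in $|x|$.

**Lemma 1.** *A search problem is in $\mathrm{FP}^{\mathrm{NP}}$ iff it has a ranking. It is in FNP//log iff it has a small ranking.*

To prove membership, we therefore write down a ranking. To prove hardness, we take an arbitrary ranking and turn $R(x)$ into a program by the Cook–Levin theorem. It then remains to choose $\Delta$ so that every correct output contains an answer set of highest score.

**Theorem 2.** *Problem 3 is FNP//log-complete. Each version is hard already for a fixed polynomial-time computable measure.*

For membership, we score a set by its cardinality. For hardness, the measure tests whether the members of a set have distinct scores.

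**Theorem 3.** *Problems 4 and 5 are $\mathrm{FP}^{\mathrm{NP}}$-complete, and FNP//log-complete when restricted to instances with small $\Delta$. In each case hardness holds for polynomial-time computable $\Delta$.*

For membership, distances serve as scores. For hardness, scores serve as distances.

**Discussion.** Some authors also require a reduction to map solvable instances to solvable ones and unsolvable instances to unsolvable ones (e.g., Olschewski and Ummels 2010). Solvability of Problems 3–5 is in NP, so only problems with this same property can reduce to them in the stricter sense. For all such problems in the respective class, our reductions can be made strict; see the remark at the end of Appendix A.

## 5 Related Work

**Related Work in Answer Set Programming.** The problems and their classification are due to Eiter et al. (2013), and theirs is the only earlier proof of the classification that we know. We take from it the proof of Theorem 1, the choices $n=1$ and $S=\emptyset$, and the use of maximum cardinality in the upper bound for Problem 3. The idea of a 0/1-valued measure that forces a maximal set to contain a desired solution is also theirs. Their measure tests whether models form a chain under inclusion. Ours tests whether scores are distinct, which removes the need for minimal models.

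Two steps in the arXiv version of their proof need correction.

- The TSP program gives each city one predecessor and one successor, but it permits subtours such as $1\to2\to1$ and $3\to4\to3$. It therefore encodes minimum-cost cycle cover, which is solvable in polynomial time. Requiring reachability from a fixed city repairs it.
- The chain reduction sets $n=|X|$, but a chain of subsets of $X$ can have $|X|+1$ members. Setting $n=|X|+1$ repairs it.

Marek and Remmel (2003) showed that ASP expresses all NP search problems; we need only the easy propositional form of this fact. Simons (2000) proved that finding an optimal stable model is $\mathrm{FP}^{\mathrm{NP}}$-complete, which is close to the case $n=1$ of Problem 4. Later methods for computing diverse answer sets include those of Romero et al. (2016) and Böhl et al. (2023).

**Related Work in Complexity Theory.** We claim no novelty for Lemma 1. Its first half is essentially the theorem of Krentel (1988) that relates $\mathrm{FP}^{\mathrm{NP}}$ to NP optimization, and we use his argument of maximizing the string of oracle replies. Creignou et al. (2018, Section 3) give a direct exposition of that argument for decision problems. The second half applies the same idea to the class of Chen and Toda (1995). Our point is that this elementary step suffices for Table 1, without the further reductions that establish the completeness of TSP and $X$-MinModel.

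**Related Work in Other Formalisms.** The complexity of finding close or diverse solutions has also been studied for propositional formulas (Bailleux and Marquis 1999), constraint programming (Hebrard et al. 2005) and abstract argumentation (Fichte et al. 2026). These papers concern Hamming-type or other polynomially bounded distances.

## 6 Conclusion

We have reproved Theorems 1–6 of Eiter et al. under their original assumptions, using only the Cook–Levin theorem. The proof shows why the search problems fall into two classes. Each is equivalent to finding a certified output of highest score, and the class is determined by whether the score has polynomially or logarithmically many bits. As in the original theorems, the lower bounds for the search problems use suitably chosen measures. They do not settle the complexity for a particular measure from an application.

## Appendix A. Proofs of Theorems

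### Proof of Theorem 1

*Membership.* Guess the polynomially many solutions asked for. Check that they are answer sets and satisfy the required distinctness conditions. For Problems 1 and 2, also guess an accepting run of the machine for $\Delta$ with threshold $k$. For Problem 6, guess $d=\Delta(S)$ and $d'=\Delta(S')$, certify each equality by accepting runs of both machines, and compare $|d-d'|$ with $k$.

*Hardness.* Let $\Delta$ be normal and let $\phi$ be a CNF. Take $\mathcal P_\phi$ and $k=0$, with $n=1$ in Problem 1 and $S=\emptyset$ in Problems 2 and 6. In every version, a positive instance must have an answer set. Conversely, any answer set $s$ makes the instance positive, since $\Delta(\{s\})=\Delta(\emptyset)=0$. So the instance is positive iff $\phi$ is satisfiable. ∎

### Proof of Lemma 1

*From rankings to machines.* Encode the pairs in $R(x)$ as bit strings of one common polynomial length, beginning with the score in a binary field of fixed width. By (R1), whether some code has a given prefix is an NP question. So a SAT oracle lets us find the lexicographically greatest code bit by bit. This code has the highest score, and by (R2) it contains a correct output.

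If $R$ is small, let $h(x)$ be the highest score. The condition $h(x)\ge j$ is in NP, since it says that some pair in $R(x)$ has score at least $j$. On input $(x,j)$, let $T$ guess $y$, verify a guessed certificate for $(j,y)\in R(x)$, and output $y$, rejecting instead if $y=\mathsf{none}$. By (R2), $h$ and $T$ place the problem in FNP//log.

*From $\mathrm{FP}^{\mathrm{NP}}$ to a ranking (Krentel's argument).* Let $M$ solve the problem with a SAT oracle within $t=t(|x|)$ steps, where $t$ is a polynomial. For $a\in\{0,1\}^t$, run $M$ on $x$ for at most $t$ steps, giving the reply $a_i$ to its $i$th query. Let $y_a$ be the content of the output tape. Call $a$ *sound* if every query that receives the reply $1$ in this run is satisfiable. Reading $a$ as a binary number with leading bit $a_1$, put

$$R(x)=\{(a,y_a): a\text{ is sound}\}.$$

The string $0^t$ is sound, so $R(x)$ is nonempty. Satisfying assignments certify soundness, so (R1) holds.

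Let $a$ be the greatest sound string, and suppose that its $i$th reply is wrong. Then $a_i=0$ and the $i$th query is satisfiable. The first $i$ queries depend only on $x$ and $a_1,\dots,a_{i-1}$, so $a_1\cdots a_{i-1}10\cdots0$ is sound and greater than $a$. This is a contradiction. Hence all replies are right, $y_a$ is the true output of $M$, and (R2) holds.

*From FNP//log to a small ranking.* Given $h$ and $T$, let $R(x)$ consist of the following pairs, for $0\le j\le h(x)$:

$$(2j,\mathsf{none}),\qquad (2j+1,y)\ \text{ for each output $y$ of an accepting run of $T$ on }(x,j).$$

This set is nonempty, its scores are polynomially bounded, and (R1) holds because the condition $j\le h(x)$ is in NP. A pair of highest score has $j=h(x)$. If $T$ accepts $(x,h(x))$, that pair contains an output of $T$, which is correct. Otherwise it contains $\mathsf{none}$, which is then correct. ∎

### The program of a ranking

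Let $R$ be a ranking and $x$ an instance. Encode the pairs of $R(x)$ as above, with a score field of $b$ bits. If $R$ is small, take $b=O(\log|x|)$. The Cook–Levin theorem gives a CNF $\phi$ whose models, restricted to the distinguished variables, are exactly these codes. Reserve the names $u_{b-1},\dots,u_0$ for the variables of the score field.

Let $\mathcal P_x$ be $\mathcal P_\phi$, padded with $2^b$ facts on fresh atoms if $R$ is small. This program can be built in polynomial time. For an answer set $s$, let $y(s)$ be the output string it encodes, and put

$$v(s)=\sum_{u_i\in s}2^i,\qquad \bar v(s)=\sum_{\bar u_i\in s}2^i=2^b-1-v(s).$$

The pairs $(v(s),y(s))$ are exactly the members of $R(x)$. Therefore:

> $(*)$ $\mathcal P_x$ has an answer set, and $y(s)$ is correct for $x$ whenever the answer set $s$ maximizes $v$.

Every answer set has at least $b$ atoms, and at least $2^b$ atoms if $R$ is small.

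### Proof of Theorem 2

Call a set $S$ of solutions *feasible* if $|S|\le n$ and $\Delta(S)\le k$ (resp. $\ge k$).

*Membership.* Take the pair $(0,\mathsf{none})$ and the pairs $(|S|+1,S)$ for all feasible $S$. Feasibility is in NP, the scores are at most $n+1$, and a feasible set of greatest cardinality is $\subseteq$-maximal. So these pairs form a small ranking, and Lemma 1 applies.

*Hardness.* Take any problem in FNP//log, and a small ranking for it by Lemma 1. Map $x$ to $\mathcal P_x$, with $n=2^b$, $k=0$ and

$$\Delta(S)=\begin{cases}0&\text{if $S\neq\emptyset$ and $v$ is injective on $S$,}\\ 1&\text{otherwise.}\end{cases}$$

For the diverse version, use $1-\Delta$ and $k=1$. These measures are computable in polynomial time, and their definitions do not depend on $x$. By the padding, $n$ is at most the length of the instance.

There are only $2^b$ possible scores, so the feasible sets are exactly the nonempty sets of answer sets with distinct scores. By $(*)$ there is such a set, and hence a maximal one. Any maximal $S$ contains an answer set of every score that occurs, because an answer set with a missing score could be added. Return $y(s)$ for the member $s$ of $S$ with the highest score. This is correct by $(*)$. ∎

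### Proof of Theorem 3

*Membership.* A *candidate* $c$ is a set of $n$ solutions in Problem 4, and a solution outside $S$ in Problem 5. Write $d(c)$ for $\Delta(c)$ in the first case and for $\Delta(S\cup\{c\})$ in the second.

Candidates have polynomial size. So we can compute from the length of the instance a number $B$ with polynomially many bits that exceeds every $d(c)$. If $\Delta$ is small, we can take $B$ itself to be polynomially bounded.

Take the pair $(0,\mathsf{none})$ and all pairs $(v,c)$ in which $c$ is a candidate, $1\le v\le B$, and

$$d(c)\le B-v\qquad(\text{resp. } d(c)\ge v-1).$$

These conditions are in NP. The highest score paired with $c$ is $B-d(c)$ (resp. $d(c)+1$), which is positive. So a pair of highest score contains an optimal candidate, or contains $\mathsf{none}$ if there is no candidate. The pairs thus form a ranking, which is small if $\Delta$ is small. Lemma 1 gives both upper bounds.

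*Hardness.* Take any problem in $\mathrm{FP}^{\mathrm{NP}}$, and a ranking for it by Lemma 1. Map $x$ to $\mathcal P_x$, with $n=1$ in Problem 4 and $S=\emptyset$ in Problem 5. For a set $C$ of answer sets, put

$$\Delta(C)=\sum_{s\in C}\bar v(s)\qquad\Big(\text{resp. }\Delta(C)=\sum_{s\in C}v(s)\Big).$$

Since $b\le|s|$, this measure is computable in polynomial time and has polynomially many bits. In all four versions, a correct output consists of one answer set $s$ that maximizes $v$. By $(*)$, $y(s)$ is correct for $x$.

For a problem in FNP//log, apply the same reduction to a small ranking. Then $v(s),\bar v(s)<2^b\le|s|$, so $\Delta(C)\le\sum_{s\in C}|s|\le\|C\|$ and the measure is small. ∎

**Remark (strict reductions).** Suppose that the solvable instances of the problem being reduced form an NP set. In the construction of $\mathcal P_x$, conjoin $\phi$ with a CNF on fresh variables that is satisfiable iff $x$ is solvable. For solvable $x$, the proofs above are unchanged. For unsolvable $x$, the program has no answer set, so none of the instances constructed for Theorems 2 and 3 is solvable.
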